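\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed,natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}} \newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}} \newcommand{\bF}{\mathbf{F}} \newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}} \newcommand{\bI}{\mathbf{I}} \newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}} \newcommand{\bR}{\mathbf{R}} \newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}} \newcommand{\bY}{\mathbf{Y}} \newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}} \newcommand{\bd}{\mathbf{d}} \newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}} \newcommand{\bt}{\mathbf{t}} \newcommand{\bv}{\mathbf{v}}
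\newcommand{\bw}{\mathbf{w}} \newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}} \newcommand{\bone}{\mathbf{1}}
\newcommand{\bmu}{\bm{\mu}} \newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSig}{\bm{\Sigma}} \newcommand{\bLam}{\bm{\Lambda}} \newcommand{\bOm}{\bm{\Omega}}
\newcommand{\cB}{\mathcal{B}} \newcommand{\cD}{\mathcal{D}} \newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}} \newcommand{\cK}{\mathcal{K}} \newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}} \newcommand{\cP}{\mathcal{P}} \newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}} \newcommand{\cY}{\mathcal{Y}} \newcommand{\order}{\mathcal{O}}
\DeclareMathOperator{\mrd}{MRD}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\tr}{tr}

\title{Uniqueness and optimal complexity of multi-resolution filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
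\maketitle

\begin{abstract}
The multi-resolution filter (MRF) of Jurek and Katzfuss approximates the Kalman filter for an $n$-dimensional spatial field using a covariance square root with $N$ nonzero entries per row. Its sparsity pattern survives the update step, and one time step costs $\order(nN^2)$ operations. We sharpen both statements. First, we settle, in a precise form, the conjecture that only multi-resolution patterns are preserved. The literal statement is true for Cholesky updates and false for general square-root updates. However, all covariance matrices generated by any preserved pattern with $N$ entries per row are generated by a single multi-resolution pattern with fewer than $8N$ entries per row. Second, we show that a step of the MRF with $r$ knots per region can be computed exactly in $\order(nN^{1+\varepsilon}r^{\omega-2})$ operations for every $\varepsilon>0$, where $\omega$ is the exponent of matrix multiplication. For fixed $r$, this lowers the cost from $\order(n\log^2 n)$ to $\order(n\log^{1+\varepsilon}n)$. A refined upper bound and a matching lower bound determine the arithmetic complexity of the MRF up to a factor $N^{\varepsilon}$.
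\end{abstract}

\section{Introduction}

Environmental fields are routinely monitored on grids with very many cells. When such a field follows a linear Gaussian state-space model, its filtering distributions are given by the Kalman filter \citep{Kalman1960}. The dense covariance matrices in that recursion are too large to store, and so they have to be replaced by structured matrices. The structure is most useful if conditioning on new data leaves it intact.

The multi-resolution filter (MRF) of \citet{JK2021}, which builds on \citet{Katzfuss2017}, has this property. It writes an $n\times n$ covariance matrix as $\bB\bB^\top$, where the columns of $\bB$ are supported on nested subregions and each row has $N$ nonzero entries. The central results of that paper are that the update step preserves the pattern of $\bB$, and that a time step therefore costs $\order(nN^2)$ operations (Propositions 3 and 6 of the arXiv version). Its introduction also conjectures, informally, that no other decomposition preserves sparsity.

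Later work has broadened the method. \citet{JK2022} recast it as a hierarchical Vecchia filter and allowed non-Gaussian data, again at cost $\order(nN^2)$. They reported knowing no other spatial approximation whose Cholesky pattern is retained over time. \citet{Hirano2024} compressed the knots by linear projection, keeping the same type of pattern and a cost quadratic in the number of knots per row. \citet{Nag2026} used overlapping supports and gained accuracy in experiments, but their update is no longer exact. To our knowledge, the conjecture has remained open, and $\order(nN^2)$ is the best published bound for a full MRF step.

Here, we first turn the preservation result into a characterization. We allow a factor with any number of columns and any pattern, and we allow the filter to choose any square root of the posterior covariance. Some preserved patterns are then not of multi-resolution type. We prove that they offer at most a constant-factor saving: every preserved pattern with $N$ entries per row can be replaced by a multi-resolution pattern with fewer than $8N$ entries per row, whatever the value of $n$.

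We then determine the cost of the MRF. If each region has $r=N^a$ knots, a time step can be computed in $\order(nN^{\gamma(a)+\varepsilon})$ operations and requires $\Omega(nN^{\gamma(a)})$ operations. The exponent $\gamma(a)$ is defined by rectangular matrix multiplication and always lies between $1$ and $1.372$, compared with the earlier exponent $2$. The assumptions and the output are those of the original filter.

Section \ref{sec:mrf} reviews the model and the MRF. Section \ref{sec:sparsity} characterizes the preserved patterns, and Section \ref{sec:complexity} gives the complexity bounds. Section \ref{sec:connections} relates the results and techniques to earlier work, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app:proofs}.

\section{State-space models and the multi-resolution filter (MRF)}\label{sec:mrf}

This section restates the method of \citet{JK2021}. We write $\bG[\cI,\cK]$ for a submatrix, $\chol$ for the lower Cholesky factor, and $\be_i$ for a unit vector.

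\subsection{Spatio-temporal state-space model}

The state $\bx_t\in\mathbb{R}^n$ and the data $\by_t$ satisfy
\[
\by_t=\bH_t\bx_t+\bv_t,\qquad \bx_t=\bA_t\bx_{t-1}+\bw_t,\qquad t=1,2,\ldots,
\]
where $\bv_t\sim\cN(\bzero,\bR_t)$, $\bw_t\sim\cN(\bzero,\bQ_t)$ and $\bx_0\sim\cN(\bmu_{0|0},\bSig_{0|0})$ are independent, with positive-definite covariance matrices.

\subsection{The multi-resolution decomposition (MRD)}

Regions are the nodes $u$ of a complete $J$-ary tree, $J\ge2$, with resolutions $0,\ldots,M$. Region $u$ contains the grid indices $\cI_u$. The root contains all indices, and the index set of each parent is partitioned among its children. Each region has $r$ knots $\cK_u\subset\cI_u$, and the knot sets partition $\{1,\ldots,n\}$. Thus $rJ^M\le n\le 2rJ^M$. We set $N=(M+1)r$.

Let $\cY_u$ consist of the knots of $u$ and its ancestors, listed from coarse to fine, and let $\cP_u=\cY_u\setminus\cK_u$. The columns of $\bB=\mrd(\bSig)$ are labeled by the knots, and those in $\cK_u$ vanish outside $\cI_u$. Starting at the root, they are defined by
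\begin{equation}\label{eq:mrd}
\begin{aligned}
\bW_u&=\bSig[\cI_u,\cK_u]-\bB[\cI_u,\cP_u]\,\bB[\cK_u,\cP_u]^\top,\\
\bB[\cI_u,\cK_u]&=\bW_u\,\chol(\bW_u[\cK_u,:])^{-\top}.
\end{aligned}
\end{equation}
The original algorithm leaves the square root in the second line unspecified; the choice does not affect $\bB\bB^\top$.

\subsection{The filter}

\begin{framed}
\noindent\textbf{Algorithm 1: MRF \citep{JK2021}.}
Start from $\bB_{0|0}=\mrd(\bSig_{0|0})$. For $t=1,2,\ldots$:
\begin{enumerate}
\item \textbf{Forecast.} Set $\bmu_{t|t-1}=\bA_t\bmu_{t-1|t-1}$ and $\bB_{t|t-1}=\mrd(\bSig^F_t)$, where
\[\bSig^F_t=\bA_t\bB_{t-1|t-1}\bB_{t-1|t-1}^\top\bA_t^\top+\bQ_t.\]
\item \textbf{Update.} Order the columns from fine to coarse. Let $\bOm_t=\bH_t^\top\bR_t^{-1}\bH_t$, $\bLam_t=\bI+\bB_{t|t-1}^\top\bOm_t\bB_{t|t-1}$, $\bL_t=\chol(\bLam_t)$ and $\bd_t=\by_t-\bH_t\bmu_{t|t-1}$. Set
\[\bB_{t|t}=\bB_{t|t-1}\bL_t^{-\top},\qquad \bmu_{t|t}=\bmu_{t|t-1}+\bB_{t|t}\bB_{t|t}^\top\bH_t^\top\bR_t^{-1}\bd_t.\]
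\end{enumerate}
\end{framed}

The integrated likelihood $\cL_t$ is the density of $\by_t$ under the approximate forecast distribution. Up to a constant,
\begin{equation}\label{eq:lik}
-2\log\cL_t=2\log\det\bL_t+\log\det\bR_t+\bd_t^\top\bR_t^{-1}\bd_t-\|\bB_{t|t}^\top\bH_t^\top\bR_t^{-1}\bd_t\|^2 .
\end{equation}

\section{Sparsity patterns preserved by filtering}\label{sec:sparsity}

\subsection{Patterns and Cholesky updates}

To compare the MRF with its possible competitors, we consider factors with arbitrary zeros.

\begin{definition}
A \emph{pattern} is a list $\cS=(S_1,\ldots,S_p)$ of nonempty subsets of $\{1,\ldots,n\}$, called supports; repetitions are allowed. Its \emph{width} is $\max_i|\{c:i\in S_c\}|$. Let $\cB(\cS)$ be the set of real $n\times p$ matrices whose $c$th column vanishes outside $S_c$ for all $c$, and let $\cF(\cS)=\{\bB\bB^\top:\bB\in\cB(\cS)\}$. We call $\cS$ a \emph{multi-resolution pattern} if any two supports are nested or disjoint.
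\end{definition}

The MRF uses the multi-resolution pattern of width $N$ that lists each $\cI_u$ exactly $r$ times. A general multi-resolution pattern differs only in that the numbers of children and of columns can vary between regions.

For a prior covariance $\bB\bB^\top$ and data with $\bOm=\bH^\top\bR^{-1}\bH$, the posterior covariance is
\[
\Phi(\bB,\bOm)=\bB(\bI+\bB^\top\bOm\bB)^{-1}\bB^\top .
\]
Point observations with independent errors correspond to diagonal $\bOm\succeq\bzero$. If the posterior factor must be computed as in Algorithm 1, uniqueness is elementary.

\begin{proposition}\label{prop:chol}
Write $\bL=\chol(\bI+\bB^\top\bOm\bB)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\bB\bL^{-\top}\in\cB(\cS)$ for all $\bB\in\cB(\cS)$ and all diagonal $\bOm\succeq\bzero$;
\item[(b)] whenever $c<k$, either $S_c\subset S_k$ or $S_c\cap S_k=\emptyset$.
\end{enumerate}
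Under (b), the conclusion of (a) holds for every $\bOm\succeq\bzero$ such that $\bOm[S_c,S_k]=\bzero$ for all disjoint $S_c,S_k$. In that case, $\bL[k,c]=0$ unless $S_c\subset S_k$.
\end{proposition}

\subsection{General square-root updates}

Proposition \ref{prop:chol} concerns one formula. Another filter could multiply $\bB\bL^{-\top}$ by an orthogonal matrix that depends on $\bB$ and $\bOm$, and so restore zeros that the formula has filled in. The following definition covers every such filter.

\begin{definition}
A pattern $\cS$ is \emph{preserved} if $\Phi(\bB,\bOm)\in\cF(\cS)$ for all $\bB\in\cB(\cS)$ and all diagonal $\bOm\succeq\bzero$.
\end{definition}

Multi-resolution patterns are preserved, as can be seen by sorting their supports by size and applying Proposition \ref{prop:chol}. Our first main result is a converse. It needs only a weak form of preservation.

\begin{proposition}\label{prop:unique}
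Let $\cS=(S_1,\ldots,S_p)$ have width $N$. Suppose that $\cS$ is preserved, or merely that $\Phi(\bB,\bI)\in\cF(\cS)$ for all $\bB$ in a dense subset of $\cB(\cS)$. Then:
\begin{enumerate}
\item There is a multi-resolution pattern $\cS^*$ of width at most $8N-2$ with $\cF(\cS)\subset\cF(\cS^*)$.
\item There is a multi-resolution pattern $(S_1^+,\ldots,S_p^+)$ of width less than $7N^2$ with $S_c\subset S_c^+$ for all $c$.
\end{enumerate}
\end{proposition}

Part 1 allows the covariance matrices to be refactored, while Part 2 keeps the original factors and only pads them with zeros. Neither bound depends on $n$ or $p$. The next example shows that exact uniqueness fails and that both orders of growth are optimal.

\begin{proposition}\label{prop:sharp}
Split $\{1,\ldots,n\}$ into groups of size $N\ge3$. Let $\cS$ list all singletons and all pairs that lie within a group. Then $\cS$ has width $N$ and is preserved. Moreover:
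\begin{enumerate}
\item No multi-resolution pattern $\cS^*$ satisfies $\cF(\cS^*)=\cF(\cS)$.
\item Every pattern $\cS^*$ with $\cF(\cS)\subset\cF(\cS^*)$ has width at least $(N+1)/2$.
\item Every multi-resolution pattern with $S_c^+\supset S_c$ for all $c$ has width at least $N^2/4$.
\end{enumerate}
\end{proposition}

\section{Computational complexity}\label{sec:complexity}

We now return to Algorithm 1, with $J$ fixed and $M\ge2$. Arithmetic operations, square roots, logarithms, index operations and accesses to entries of $\bQ_t$ have unit cost. Regions at resolution $M$ are called leaves.

\begin{assumption}\label{ass:local}
There is a constant $\kappa$ with the following properties.
\begin{enumerate}
\item Each leaf contains at most $\kappa r$ grid points.
\item The observations at time $t$ form groups of size at most $\kappa r$, one for each leaf $\lambda$. The rows of $\bH_t$ in that group are supported on $\cI_\lambda$, and $\bR_t$ is block-diagonal with respect to the groups.
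\item Each row of $\bA_t$ is supported on at most $\kappa$ leaves.
\end{enumerate}
\end{assumption}

These are the conditions under which \citet{JK2021} derive their $\order(nN^2)$ bound: their Assumptions 1 and 2, together with the block sizes used in their proof. The leaves in the third condition need not be near each other.

\subsection{The exponent}

Let $\omega(\alpha_1,\alpha_2,\alpha_3)$ be the infimum of all $\rho$ such that an $\lceil x^{\alpha_1}\rceil\times\lceil x^{\alpha_2}\rceil$ matrix can be multiplied by an $\lceil x^{\alpha_2}\rceil\times\lceil x^{\alpha_3}\rceil$ matrix in $\order(x^\rho)$ operations. Write $\omega=\omega(1,1,1)$. We use the following known facts \citep{Lotti1983,BCS1997}. The function is unchanged if operation counts are replaced by tensor rank. It is symmetric, nondecreasing, positively homogeneous and convex. It is at least the sum of any two of its arguments, and it grows by at most $\eta$ when one argument grows by $\eta$. Finally, \citet{Lotti1983} proved that
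\begin{equation}\label{eq:LR}
\lim_{\ell\to\infty}\big(\omega(1,1,\ell)-\ell\big)=1 .
\end{equation}

Define
\[
a=\frac{\log r}{\log N}\in[0,1],\qquad \gamma(a)=\omega(a,a,1)-a .
\]
The function $\gamma$ is convex, with $\gamma\ge\gamma(0)=1$ and $\gamma(1)=\omega-1$. Hence it is nondecreasing, and $\gamma(a)\le1+(\omega-2)a$, so that
\begin{equation}\label{eq:gamma}
N\le N^{\gamma(a)}\le N r^{\omega-2}.
\end{equation}

\subsection{Computation time}

Our second main result replaces the factor $N^2$ by $N^{\gamma(a)+\varepsilon}$.

\begin{proposition}\label{prop:upper}
Let $\varepsilon>0$. Under Assumption \ref{ass:local}, the quantities $\bmu_{t|t}$, $\bB_{t|t}$ and $\log\cL_t$ can be computed exactly from $\bmu_{t-1|t-1}$ and $\bB_{t-1|t-1}$ in
\[
\order\big(nN^{\gamma(a)+\varepsilon}\big)\subset\order\big(nN^{1+\varepsilon}r^{\omega-2}\big)
\]
operations. The implied constant depends only on $\varepsilon$, $J$ and $\kappa$.
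\end{proposition}

Because $\omega<2.372$ \citep{VXXZ2024}, the cost is $\order(nN^{1+\varepsilon}r^{0.372})$. The bound $\omega\le9/4$ in a recent preprint \citep{OpenAI2026} reduces the last factor to $r^{1/4}$. For fixed $r$, we have $N=\Theta(\log n)$ and the cost is $\order(n\log^{1+\varepsilon}n)$, close to the $\Theta(n\log n)$ entries of the output.

The saving comes from sharing. All but the finest $\order(\log N)$ resolutions are common to groups of at least $N^{\ell+1}$ grid points. For these resolutions, the work consists of applying an $N\times N$ matrix to very many vectors, which by \eqref{eq:LR} costs little more than $N$ operations per vector. The evolution matrix can scatter these groups, and so the forecast step needs a separate regrouping argument (Lemma \ref{lem:path}).

\subsection{A matching lower bound}

We consider straight-line programs with real constants and the operations $+,-,\times,\div,\sqrt{\ },\log$. On every admissible input, divisors must be nonzero and the arguments of roots and logarithms must be positive.

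\begin{proposition}\label{prop:lower}
There are positive constants $c_J$ and $N_J$, depending only on $J$, such that the following holds for $N\ge N_J$. Every straight-line program that computes $\bB_{t|t}$, or only $\log\cL_t$, for all positive-definite $\bQ_t$ uses at least $c_J\,nN^{\gamma(a)}$ operations. This is true even for $\bA_t=\bzero$, $\bR_t=\bI$ and $\by_t=\bzero$, with $\bH_t=\bzero$ in the first case and $\bH_t=\bI$ in the second.
\end{proposition}

The likelihood is a single number, so the bound cannot be avoided by storing the same approximation in another format. Propositions \ref{prop:upper} and \ref{prop:lower} identify $\gamma(a)$ as the optimal exponent, whatever the true values of the matrix-multiplication exponents are.

\section{Connections to existing methods}\label{sec:connections}

\subsection{Sparse factorizations}

\citet{Khare2012} characterized homogeneous graphs by the preservation of zeros in Cholesky factors and their inverses; see also \citet{Tuncel2023}. That theory underlies the proof of \citet{JK2021}. The sufficiency part of Proposition \ref{prop:chol} is essentially their result, and the necessity part is in the spirit of this literature. Proposition \ref{prop:unique} needs a different argument, because a general square root is not unique and fill-in cannot be traced entry by entry. We use instead that the columns of every square root of a singular covariance matrix lie in its range. \citet{Kumar2019} used this observation to prove lower bounds on the sparsity of factorizations $\bB\bB^\top$.

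Within each group, the family in Proposition \ref{prop:sharp} is the cone of matrices of factor width at most two \citep{Boman2005}. Its preservation is a variant of the classical closure of diagonally dominant matrices under Schur complements.

\subsection{Fast linear algebra}

A matrix with a tree decomposition of width $N$ can be factored in about $nN^{\omega-1}$ operations \citep{Gu2022,Solomonik2025}. This applies to $\bLam_t$, but it does not supply the entries of the forecast covariance. If $\omega>2$, our exponent is also strictly smaller than $\omega-1$ for every $a<1$. The lower bound combines an embedding of matrix products into the MRD with classical arguments of \citet{Strassen1973}, \citet{Schonhage1981} and \citet{Baur1983}.

\section{Conclusions and future work}\label{sec:conclusion}

Up to a constant factor in width, multi-resolution patterns are the most general patterns for covariance square roots that survive exact Kalman updates. The filter built on them has arithmetic complexity $nN^{\gamma(a)+o(1)}$ per time step.

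The first result concerns a fixed pattern and exact updates. It does not restrict sparse precision matrices, patterns that change over time, or approximate updates such as that of \citet{Nag2026}. We have not optimized the constant $8$. The second result assumes exact arithmetic, and the known algorithms behind \eqref{eq:LR} have very large constants, so we do not claim a speed-up at practical sizes. Natural next questions are whether uniqueness extends to time-varying patterns, and what the optimal cost is when the number of knots varies with the resolution.

\appendix
\section{Proofs}\label{app:proofs}

We omit time subscripts where possible and write $\bb_c$ for the $c$th column of $\bB$.

\subsection{Preserved patterns}

\begin{proof}[Proof of Proposition \ref{prop:chol}]
Let $\bLam=\bL\bL^\top$, and let $\bt_c$ be the $c$th column of the upper-triangular matrix $\bL^{-\top}$. Then $\bL[k,c]=\be_k^\top\bLam\bt_c$ and $\be_k=\sum_{c\le k}\bL[k,c]\,\bt_c$.

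Assume (b) and the stated condition on $\bOm$. We show by induction that $\bt_k[j]=0$ unless $S_j\subset S_k$. This implies that $\bB\bt_k$ is supported on $S_k$. If $c<k$ and $S_c\cap S_k=\emptyset$, the induction hypothesis gives
\[
\bL[k,c]=\bt_c[k]+\bb_k^\top\bOm\bB\bt_c=0 .
\]
Hence $\bt_k$ is a combination of $\be_k$ and of vectors $\bt_c$ with $c<k$ and $S_c\subset S_k$. This completes the induction and proves (a) and the last two assertions.

Assume (a), and let $c<k$ and $z\in S_c\cap S_k$. Take $\bOm=\bI$, $\bb_c=\bone_{S_c}$, $\bb_k=\be_z$, and all other columns zero. Then $\bB\bt_k$ is a nonzero multiple of $\be_z-\bone_{S_c}/(1+|S_c|)$, whose support is $S_c$. Thus $S_c\subset S_k$.
\end{proof}

In the next three lemmas, $\cS$ satisfies the weaker hypothesis of Proposition \ref{prop:unique}.

\begin{lemma}\label{lem:cond}
Let $\bB\in\cB(\cS)$ have a nonzero $z$th row $\bbeta^\top$. Then $\bB(\bI-\bbeta\bbeta^\top/\|\bbeta\|^2)\bB^\top\in\cF(\cS)$.
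\end{lemma}

\begin{proof}
The set $\cF(\cS)$ is closed, because $\|\bB\|_F^2=\tr(\bB\bB^\top)$ keeps the factors of a convergent sequence bounded. By continuity, $\Phi(\bB,\bI)\in\cF(\cS)$ for all $\bB\in\cB(\cS)$. Scaling rows does not change a pattern. Hence, for positive-definite diagonal $\bOm$,
\[
\Phi(\bB,\bOm)=\bOm^{-1/2}\,\Phi(\bOm^{1/2}\bB,\bI)\,\bOm^{-1/2}\in\cF(\cS).
\]
Let $\bOm\to s\,\be_z\be_z^\top$, and then let $s\to\infty$.
\end{proof}

For a set $C$ of columns, write $S(C)=\bigcup_{k\in C}S_k$. Call a set $\cR$ of columns \emph{isolated} if
\begin{equation}\label{eq:isolated}
|S(C)\setminus S_c|\ge|C|+2\qquad\text{for all nonempty } C\subset\cR\text{ and all }c\notin\cR .
\end{equation}
The empty set is isolated. We will remove isolated sets of columns, because the remaining columns then have the following merging property.

\begin{lemma}\label{lem:merge}
Let $\cR$ be isolated, let $c_1,c_2\notin\cR$ be distinct, and let $z\in S_{c_1}\cap S_{c_2}$. Then some $c\notin\cR$ satisfies $S_c\supset T$, where $T=(S_{c_1}\cup S_{c_2})\setminus\{z\}$.
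\end{lemma}

\begin{proof}
Suppose not. For $k\in\cR$, let $\bg_k$ have indeterminate entries on $S_k\setminus\{z\}$ and zeros elsewhere. Let $\bv$ have indeterminate entries on $T$ and zeros elsewhere. Collect these $|\cR|+1$ columns in a matrix $\bG$.

Fix $c\notin\cR$ and consider only the rows of $\bG$ outside $S_c$. The column $\bv$ has an indeterminate in at least one of these rows. By \eqref{eq:isolated}, the columns in any nonempty $C\subset\cR$ have indeterminates in at least $|C|+1$ of them. By Hall's marriage theorem, the columns of $\bG$ can be matched to distinct rows outside $S_c$, and so a minor of order $|\cR|+1$ in those rows is a nonzero polynomial. Choose real values at which these minors, one for each $c\notin\cR$, are all nonzero. Then $\bG$ has rank $|\cR|+1$, and no nonzero vector in its range is supported on any $S_c$ with $c\notin\cR$.

Define $\bB\in\cB(\cS)$ by $\bb_k=\bg_k$ for $k\in\cR$,
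\[
\bb_{c_1}=\be_z+\sqrt2\,\bv|_{S_{c_1}},\qquad \bb_{c_2}=\be_z-\sqrt2\,\bv|_{S_{c_2}\setminus S_{c_1}},
\]
and zero columns otherwise. Here $\bv|_S$ agrees with $\bv$ on $S$ and vanishes elsewhere. The $z$th row of $\bB$ is $(\be_{c_1}+\be_{c_2})^\top$, so Lemma \ref{lem:cond} gives
\[
\sum_{k\in\cR}\bg_k\bg_k^\top+\tfrac12(\bb_{c_1}-\bb_{c_2})(\bb_{c_1}-\bb_{c_2})^\top=\bG\bG^\top\in\cF(\cS).
\]
Write $\bG\bG^\top=\tilde\bB\tilde\bB^\top$ with $\tilde\bB\in\cB(\cS)$. All columns of $\tilde\bB$ lie in the range of $\bG$, so those outside $\cR$ vanish. Then $\bG\bG^\top$ has rank at most $|\cR|$, a contradiction.
\end{proof}

Given $\cR$, call two grid indices \emph{linked} if they lie in a common $S_c$ with $c\notin\cR$. The connected components of this graph on $\{1,\ldots,n\}$ are the \emph{$\cR$-components}. Every column outside $\cR$ is supported within one of them.

\begin{lemma}\label{lem:cover}
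Let $\cR$ be isolated, and let $U$ be an $\cR$-component with $|U|\ge2$. Then some $c\notin\cR$ satisfies $S_c\subset U$ and $|U\setminus S_c|\le N-1$.
\end{lemma}

\begin{proof}
If $i,z,j$ are distinct and $z$ is linked to both $i$ and $j$, then $i$ and $j$ are linked, either through the same column or by Lemma \ref{lem:merge}. Hence all pairs in $U$ are linked.

Among the columns outside $\cR$ supported in $U$, choose $c$ with $|S_c|$ largest. If another column $k\notin\cR$ meets $S_c$, Lemma \ref{lem:merge} and maximality give $|S_c\cup S_k|-1\le|S_c|$, that is, $|S_k\setminus S_c|\le1$. Now fix $z\in S_c$. Each index in $U\setminus S_c$ is linked to $z$ through a column other than $c$, and different indices need different columns. At most $N-1$ such columns contain $z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
We enlarge a set $\cR$ in stages, starting from $\cR=\emptyset$. It is isolated at the start and at the end of each stage. A stage selects an $\cR$-component $U$ with $|U|\ge6N$ and adds, one at a time, columns supported in $U$. Each column $c$ added in that stage is assigned the region $U_c=U$. Components can only split as $\cR$ grows, so every earlier region contains $U$ or is disjoint from it.

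The \emph{chain} of $U$ is the list $c_1,\ldots,c_d$ of the columns added so far whose regions contain $U$, in order of addition. We maintain the invariant
\begin{equation}\label{eq:inv}
|U_{c_j}\setminus S_{c_j}|\le N-3+2j .
\end{equation}
A column added before $c_j$ has a region containing $U$ if and only if that region contains $U_{c_j}$. The position $j$ of a column is therefore the same in every chain to which it belongs, and it suffices to check \eqref{eq:inv} when the column is added.

\emph{Chains are short.} The invariant implies $d\le2N-1$. Otherwise, counting incidences between $U$ and $c_1,\ldots,c_{2N}$ gives
\[
N|U|\ge\sum_{j=1}^{2N}\big(|U|-(N-3+2j)\big)=2N|U|-2N(3N-2).
\]
This means $|U|\le6N-4$, which is false.

\emph{One stage.} Let $\cR_0$ be the isolated set at the start of the stage. First add the column given by Lemma \ref{lem:cover}, which satisfies \eqref{eq:inv}. As long as the current set $\cR$ is not isolated, choose $c\notin\cR$ and a nonempty $C\subset\cR$ with
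\begin{equation}\label{eq:violation}
|S(C)\setminus S_c|\le|C|+1 .
\end{equation}
We claim that $c$ can be added. Let $c_1,\ldots,c_d$ be the current chain of $U$. Let $C_1$ consist of the members of $C$ in this chain, and put $q=|C_1|$ and $C_0=C\setminus C_1$. Then $C_0\subset\cR_0$ and $S(C_0)\cap U=\emptyset$. Because $\cR_0$ is isolated, we have $q\ge1$ and $|S(C_0)\setminus S_c|\ge|C_0|$. Subtracting the latter from \eqref{eq:violation} yields
\[
|(S(C_1)\cap U)\setminus S_c|\le q+1 .
\]
The set $C_1$ contains some $c_j$ with $j\le d-q+1$. Therefore
\begin{align*}
|U\setminus S_c|&\le|U\setminus S_{c_j}|+|(S_{c_j}\cap U)\setminus S_c|\\
&\le N-3+2(d-q+1)+q+1\;\le\;N-3+2(d+1).
\end{align*}
As $d\le2N-1$, this is at most $5N-3<|U|$. So $S_c$ meets the $\cR_0$-component $U$ and is thus contained in it. The last display is \eqref{eq:inv} for position $d+1$, which proves the claim. There are finitely many columns, so the stage ends with an isolated set.

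\emph{The resulting patterns.} Every stage adds a column. The process therefore stops, and then all $\cR$-components have at most $6N-1$ elements. Any two sets among the regions and these final components are nested or disjoint. For each index $i$, the columns $c\in\cR$ with $i\in U_c$ all belong to the chain of the smallest such region, so there are at most $2N-1$ of them.

For Part 2, let $S_c^+=U_c$ for $c\in\cR$. For $c\notin\cR$, let $S_c^+$ be the final component containing $S_c$. A final component contains the supports of at most $N(6N-1)$ columns. The width is thus at most $2N-1+N(6N-1)<7N^2$.

For Part 1, let $\cS^*$ list $U_c$ for each $c\in\cR$, together with $|V|$ copies of each final component $V$. Its width is at most $(2N-1)+(6N-1)$. For $\bB\in\cB(\cS)$, the sum of $\bb_c\bb_c^\top$ over all $c\notin\cR$ with $S_c\subset V$ is positive semidefinite and supported on $V\times V$. It has a square root with $|V|$ columns supported on $V$. Hence $\bB\bB^\top\in\cF(\cS^*)$.
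\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Each index lies in one singleton and $N-1$ pairs, so the width is $N$. Call a vector \emph{short} if it is supported on at most two indices of one group. A positive-semidefinite $2\times2$ matrix is an outer product plus a nonnegative diagonal matrix. Hence $\cF(\cS)$ is the convex cone generated by the outer products of short vectors.

Independent observations can be assimilated one at a time, so consider one observation at index $z$. Let $\bbeta^\top$ be the $z$th row of $\bB$. If $\bbeta=\bzero$, nothing changes. Otherwise, the posterior covariance is a convex combination of $\bB\bB^\top$ and
\[
\bB\Big(\bI-\frac{\bbeta\bbeta^\top}{\|\bbeta\|^2}\Big)\bB^\top=\frac{1}{\|\bbeta\|^2}\sum_{c<k}(\beta_k\bb_c-\beta_c\bb_k)(\beta_k\bb_c-\beta_c\bb_k)^\top .
\]
If $\beta_c\beta_k=0$, the vector $\beta_k\bb_c-\beta_c\bb_k$ is a multiple of a column. If not, both supports contain $z$ and the entry at $z$ cancels. In both cases the vector is short, so $\cS$ is preserved. Now fix a group $V$.

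1. Suppose that $\cF(\cS^*)=\cF(\cS)$ for a multi-resolution pattern $\cS^*$, and fix $i\in V$. Every pair $\{i,j\}\subset V$ lies in a support of $\cS^*$. These supports are nested, so one contains $V$, and $\bone_V\bone_V^\top\in\cF(\cS^*)$. Every square root of this matrix has a column with support $V$. Since $N\ge3$, the matrix is not in $\cF(\cS)$.

2. The $V\times V$ blocks of $\cF(\cS)$ include all symmetric, strictly diagonally dominant matrices with positive diagonal. These form an open set of dimension $N(N+1)/2$. For a pattern of width $N^*$, the block is a polynomial function of at most $NN^*$ parameters. Hence $N^*\ge(N+1)/2$.

3. The sets $S_c^+\cap V$ with more than $N/2$ elements intersect pairwise. They are therefore nested and share an index $i$. The maximal sets among the other $S_c^+\cap V$, completed by singletons, partition $V$ into parts of size at most $N/2$. At least $N^2/4$ pairs meet two different parts. The enlarged support of each such pair has more than $N/2$ elements in $V$, and so contains $i$.
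\end{proof}

\subsection{Complexity}

The following lemma expresses the link between the MRD and Cholesky factorization \citep[cf.][]{JK2022}.

\begin{lemma}\label{lem:mrd}
Let $\bSig$ be positive definite, $\bB=\mrd(\bSig)$ and $\bC_u=\chol(\bSig[\cY_u,\cY_u])$. Then
\begin{equation}\label{eq:mrdchol}
\bB[\cI_u,\cY_u]=\bSig[\cI_u,\cY_u]\,\bC_u^{-\top}.
\end{equation}
For $i\in\cY_u$, row $i$ of $\bB$ equals row $i$ of $\bC_u$ on $\cY_u$ and vanishes elsewhere. In particular, $\bB$ is lower triangular when rows and columns are ordered from coarse to fine, and $\bB\bB^\top$ agrees with $\bSig$ on every $\cY_u\times\cY_u$.
\end{lemma}

\begin{proof}
At the root, \eqref{eq:mrdchol} is \eqref{eq:mrd}. Suppose that it holds at the parent $v$ of $u$. Then $\bW_u[\cK_u,:]$ is the Schur complement of $\bSig[\cP_u,\cP_u]$ in $\bSig[\cY_u,\cY_u]$, and
\[
\bC_u=\begin{pmatrix}\bC_v&\bzero\\ \bB[\cK_u,\cP_u]&\chol(\bW_u[\cK_u,:])\end{pmatrix}.
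\]
Together with \eqref{eq:mrd}, this gives $\bB[\cI_u,\cY_u]\bC_u^\top=\bSig[\cI_u,\cY_u]$.

Next, let $i\in\cK_v$ for any region $v$. The leaf $\lambda$ containing $i$ lies in the subtree of $v$, and row $i$ of $\bB$ is supported on $\cY_\lambda$. By \eqref{eq:mrdchol} it equals row $i$ of $\bC_\lambda$, which is row $i$ of $\bC_v$ followed by zeros. The remaining claims follow because $\bC_v$ is a leading block of $\bC_u$ for every $u$ in the subtree of $v$.
\end{proof}

Fix $\eta>0$ and put $\varphi=N^{\gamma(a)+3\eta}\ge N$. By \eqref{eq:LR}, there is an integer $\ell\ge1$, depending only on $\eta$, with $\omega(1,1,\ell)<\ell+1+\eta$. We describe a matrix product by its three dimensions, in any order, and use three bounds.
\begin{itemize}
\item[(P1)] For $1\le b\le r$, a product with dimensions $\order(b),\order(b),\order(N)$ costs $\order(b\varphi)$. To see this, put $a_0=\log b/\log N\le a$ and round it up to a multiple of $\eta$, so that only finitely many algorithms are needed. The cost is $\order(N^{\omega(a_0,a_0,1)+3\eta})=\order(bN^{\gamma(a_0)+3\eta})$, and $\gamma(a_0)\le\gamma(a)$. By splitting into blocks, a product with dimensions $s,\order(r),\order(N)$ costs $\order((s+r)\varphi)$.
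\item[(P2)] For a positive-definite matrix of order $\order(r)$, the Cholesky factor, its inverse and the inverse matrix cost $\order(r^{\omega+\eta})$ by block recursion \citep{Bunch1974}. This is $\order(r\varphi)$, since $r^\omega=N^{\omega(a,a,a)}\le N^{\omega(a,a,1)}$.
\item[(P3)] A product with dimensions $s,N,N$ costs $\order((s+N^\ell)\varphi)$, by splitting $s$ into blocks of size $N^\ell$.
\end{itemize}

A \emph{path vector} is a vector indexed by the knots and supported on $\cY_\lambda$ for a specified leaf $\lambda$.

\begin{lemma}\label{lem:path}
\begin{enumerate}
\item All inner products among $2r$ path vectors can be computed in $\order(r\varphi\log N)$ operations.
\item All inner products between a family of $s\ge N^{\ell+1}$ path vectors and a family of at most $N$ path vectors can be computed in $\order(s\varphi)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the leaves from left to right. The leaves below any region are consecutive, so
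\begin{equation}\label{eq:between}
\lambda_1\le\lambda_2\le\lambda_3\quad\Longrightarrow\quad\cY_{\lambda_1}\cap\cY_{\lambda_3}\subset\cY_{\lambda_2}.
\end{equation}
The intersection of two sets $\cY_\lambda$ is an initial segment of both. Hence a path vector can be restricted to any $\cY_\lambda$ in $\order(N)$ operations.

1. Sort the vectors by leaf and split them into two halves. Let $\lambda$ be the leaf of the last vector in the first half. By \eqref{eq:between}, inner products across the halves involve only coordinates in $\cY_\lambda$. They form one product with dimensions $b,b,N$, where $b\le r$ is the size of the larger half. Recurse on both halves. By (P1), each of the $\order(\log N)$ levels of the recursion costs $\order(r\varphi)$.

2. Sort the leaves of the second family. For a vector of the first family with leaf $\lambda$, choose a leaf $\lambda^*$ of the second family that maximizes $|\cY_\lambda\cap\cY_{\lambda^*}|$. By \eqref{eq:between}, it suffices to compare the two neighbors of $\lambda$ in the sorted list, which takes $\order(N)$ operations. The intersections with $\cY_\lambda$ are nested, so all required inner products of this vector involve only coordinates in $\cY_{\lambda^*}$. Group the first family by $\lambda^*$. This gives at most $N$ products with dimensions $s_g,N,N$, where $\sum_g s_g=s$. By (P3), they cost $\order((s+N^{\ell+1})\varphi)$ in total.
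\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $h$ be the smallest integer with $J^h\ge N^{\ell+1}$, and put $m_0=\max(0,M-h)$. Regions and knots at resolutions less than $m_0$ are called \emph{coarse}, and the others are called \emph{fine}. There are $\order(\log N)$ fine resolutions, so
\begin{equation}\label{eq:fine}
\sum_{u\text{ fine}}|\cI_u|=\order(n\log N).
\end{equation}
If $m_0>0$, the regions $w$ at resolution $m_0$ are called \emph{batches}. Their index sets partition the grid, and $|\cI_w|\ge J^h\ge N^{\ell+1}$. The coarse columns that meet $\cI_w$ are those in $\cP_w$. There are at most $rJ^{m_0}\le n/N^2$ coarse knots. If $m_0=0$, all steps involving batches or coarse knots are omitted.

By (P1) and (P2), a fixed number of products with dimensions at most $|\cI_u|,r,N$ and factorizations of order $r$ cost $\order(|\cI_u|\varphi)$ for a fine region $u$. By (P3), a fixed number of products with dimensions at most $|\cI_w|,N,N$, plus $\order(N^3)$ further operations, cost $\order(|\cI_w|\varphi)$ for a batch $w$. Unless stated otherwise, Steps 3--6 consist of operations of these two kinds.

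\emph{Step 1: propagation.} Write $\bA=\bA^{(1)}+\cdots+\bA^{(\kappa)}$, where each row of each term is supported on one leaf. The rows of $\bF_j=\bA^{(j)}\bB_{t-1|t-1}$ are path vectors. If $s_\lambda$ rows of $\bA^{(j)}$ belong to leaf $\lambda$, they require one product with dimensions $s_\lambda,\kappa r,N$. By (P1), the total cost is $\order((n+rJ^M)\varphi)=\order(n\varphi)$.

\emph{Step 2: forecast covariance.} We have $\bSig^F=\sum_{j,k}\bF_j\bF_k^\top+\bQ$, and we treat the $\kappa^2$ products separately. For each fine $u$, split $\cI_u$ into $\lceil|\cI_u|/r\rceil$ groups of at most $r$ rows, and obtain $\bSig^F[\cI_u,\cK_u]$ from Part 1 of Lemma \ref{lem:path}. For each batch $w$, obtain $\bSig^F[\cI_w,\cP_w]$ from Part 2. By \eqref{eq:fine}, the cost is $\order(n\varphi\log^2N)$. Every coarse region is a union of batches, so we now know $\bSig^F[\cI_u,\cK_u]$ for all $u$. By symmetry, we also know every $\bSig^F[\cP_w,\cP_w]$.

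\emph{Step 3: the MRD.} Let $\bB=\bB_{t|t-1}$. For each batch, \eqref{eq:mrdchol} at its parent gives
\[
\bB[\cI_w,\cP_w]=\bSig^F[\cI_w,\cP_w]\,\chol(\bSig^F[\cP_w,\cP_w])^{-\top}.
\]
This determines all coarse columns. Then apply \eqref{eq:mrd} to the fine regions, parents first.

\emph{Step 4: the matrix $\bLam$.} The matrix $\bOm$ has one diagonal block of order $\order(r)$ per leaf. By (P1) and (P2), computing $\bR^{-1}$, $\log\det\bR$, $\bOm$ and $\bG=\bOm\bB$ costs $\order(n\varphi)$. The matrix $\bG$ has the same pattern as $\bB$, and $\bLam=\bI+\bG^\top\bB$. For each fine $u$, compute
\[
\bLam[\cY_u,\cK_u]=\bI[\cY_u,\cK_u]+\bG[\cI_u,\cY_u]^\top\bB[\cI_u,\cK_u].
\]
To obtain the coarse block of $\bLam$, start from the identity and add $\bG[\cI_w,\cP_w]^\top\bB[\cI_w,\cP_w]$ in positions $\cP_w\times\cP_w$ for each batch. All other entries follow by symmetry or are zero.

\emph{Step 5: the factor $\bL$.} By Proposition \ref{prop:chol}, the columns of $\bL$ in $\cK_u$ are supported on $\cY_u$. Let $\cD_u\subset\cI_u$ be the knots of the strict descendants of $u$. For the fine regions, children first, block Cholesky elimination reads
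\begin{align*}
\bZ_u&=\bLam[\cY_u,\cK_u]-\bL[\cY_u,\cD_u]\,\bL[\cK_u,\cD_u]^\top,\\
\bL[\cY_u,\cK_u]&=\bZ_u\,\chol(\bZ_u[\cK_u,:])^{-\top}.
\end{align*}
For each batch, subtract $\bL[\cP_w,\cD_w\cup\cK_w]\,\bL[\cP_w,\cD_w\cup\cK_w]^\top$ from the coarse block. Factor the resulting Schur complement by ordinary sparse elimination. This last part costs $\order(N^2)$ per coarse knot, and hence $\order(n)$ in total.

\emph{Step 6: the updated factor.} By Proposition \ref{prop:chol}, $\tilde\bB=\bB_{t|t}$ has the same pattern as $\bB$. We solve $\tilde\bB\bL^\top=\bB$ by block substitution. Initialize $\bX=\bB$. For the fine regions, children first, set
\begin{align*}
\tilde\bB[\cI_u,\cK_u]&=\bX[\cI_u,\cK_u]\,\bL[\cK_u,\cK_u]^{-\top},\\
\bX[\cI_u,\cP_u]&\leftarrow\bX[\cI_u,\cP_u]-\tilde\bB[\cI_u,\cK_u]\,\bL[\cP_u,\cK_u]^\top.
\end{align*}
In the rows $\cI_w$ of a batch, only the columns $\cP_w$ remain unknown. They are given by $\tilde\bB[\cI_w,\cP_w]=\bX[\cI_w,\cP_w]\,\bL[\cP_w,\cP_w]^{-\top}$.

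The means and \eqref{eq:lik} now take $\order(nN)$ operations. By \eqref{eq:fine}, Steps 3--6 cost $\order(n\varphi\log N)$, and so the total is $\order(nN^{\gamma(a)+3\eta}\log^2N)$. Take $\eta=\varepsilon/4$. The second form of the bound follows from \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
With $\bA=\bzero$, the forecast factor is $\bB=\mrd(\bQ)$. Define
\[
f_\tau=\log\det(\bB\bB^\top+\tau\bI).
\]
In the second case of the proposition, $-2\log\cL_t$ equals $f_1$ up to a constant. In the first case, $\bB_{t|t}=\bB$ is triangular by Lemma \ref{lem:mrd}, and $f_0$ follows from it in $\order(n)$ further operations. Because $N^{\gamma(a)}\ge N$, these are negligible for large $N$. It thus suffices to prove the bound for $f_\tau$ with $\tau\in\{0,1\}$.

\emph{The embedding.} There are $q=J^{M-1}\ge n/(2Jr)$ regions $u$ at resolution $M-1$. Each has $|\cP_u|=N_0$, where $N_0=(M-1)r\ge N/3$. Choose one child $\lambda(u)$ of each. Take $\bQ=\bI+\bE$, where the symmetric matrix $\bE$ has the independent variable blocks
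\[
\bZ_u=\bE[\cK_{\lambda(u)},\cK_u],\qquad \bX_u=\bE[\cK_{\lambda(u)},\cP_u],\qquad \bY_u=\bE[\cK_u,\cP_u],
\]
their transposes, and zeros elsewhere. Near $\bE=\bzero$, the input is admissible and all values in the program are analytic in $\bE$.

At $\bE=\bzero$ we have $\bB=\bI$, so the off-diagonal entries of $\bB$ are $\order(\|\bE\|)$. If $i$ and $j$ lie in a common set $\cY_v$, then $(\bB\bB^\top)[i,j]=\bQ[i,j]$ by Lemma \ref{lem:mrd}. Otherwise $\bE[i,j]=\bB[i,j]=\bB[j,i]=0$, and $(\bB\bB^\top)[i,j]=\order(\|\bE\|^2)$. Hence $\bB\bB^\top=\bI+\bE+\bE_+$, where $\bE_+=\order(\|\bE\|^2)$ and $\tr\bE_+=\tr(\bE\bE_+)=0$. With $\theta=1/(1+\tau)$, the series for the log-determinant gives
\[
f_\tau=n\log(1+\tau)-\frac{\theta^2}{2}\tr\bE^2+\frac{\theta^3}{3}\tr\bE^3+\order(\|\bE\|^4).
\]
Every triangle in the graph of $\bE$ has one vertex in each of $\cK_{\lambda(u)}$, $\cK_u$ and $\cP_u$ for some $u$. Therefore $\tr\bE^3=6\sum_u\tr(\bZ_u^\top\bX_u\bY_u^\top)$. The quadratic Taylor part of $\partial f_\tau/\partial\bZ_u$ is thus $2\theta^3\bX_u\bY_u^\top$.

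\emph{From programs to tensor rank.} Suppose that $f_\tau$ is computed with $T$ operations. Reverse differentiation computes all its first derivatives with $\order(T)$ operations \citep{Baur1983}; roots and logarithms are covered because their derivatives have constant cost. We now argue as in \citet{Strassen1973}. The quadratic Taylor part of the result of any operation is a linear combination of the quadratic parts of its operands and one product of two linear forms. All entries of all $\bX_u\bY_u^\top$ therefore lie in the span of $\order(T)$ such products. Keeping only the terms that are bilinear in the $\bX$ and $\bY$ variables at most doubles the number of products. Hence the tensor rank $\rho$ of $q$ independent matrix products with dimensions $r,N_0,r$ satisfies $q\le\rho=\order(T)$.

\emph{From many products to one.} The last step is due to \citet{Schonhage1981}. Let $\rho_s$ be the rank of $q$ independent products with dimensions $r^s,N_0^s,r^s$. Applying the algorithm of rank $\rho$ to blocks reduces the case $s+1$ to $\rho$ products of the size in case $s$, which can be handled $q$ at a time. So $\rho_{s+1}\le\lceil\rho/q\rceil\rho_s$, and $\rho_s\le q\lceil\rho/q\rceil^s$. Put $a_1=\log N_0/\log N$ and let $s\to\infty$ to obtain
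\[
\frac{2\rho}{q}\ge\lceil\rho/q\rceil\ge N^{\omega(a,a_1,a)}\ge N^{\omega(a,a,1)-(1-a_1)}\ge\frac{rN^{\gamma(a)}}{3}.
\]
Thus $\rho\ge nN^{\gamma(a)}/(12J)$, and the bound on $T$ follows.
\end{proof}

\end{document}
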